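# OPTIMAL EVALUATION COMPLEXITY OF NON-LIPSCHITZ OPTIMIZATION WITH NONLINEAR RESIDUALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension-free evaluation complexity of finding approximate stationary points of $H(x)+\sum_{i=1}^m\varphi(|c_i(x)|^p)$. Here $0<p<1$, $m$ is fixed, $\varphi$ is a concave penalty with Lipschitz derivative, and $H\ge0$ and the Lipschitz residuals $c_i$ have Lipschitz derivatives up to order $q$. No constraint qualification is assumed. The complexity of reaching an $\varepsilon$ scaled stationary point is $\Theta(\varepsilon^{-1-1/(pq)})$. For $q=1$ it is attained by a smoothing SQP algorithm that solves one linear system per step. The lower bound holds for randomized algorithms, a convex $H$ and a single nonlinear residual. Hence the smooth order $\varepsilon^{-1-1/q}$, known for separable non-Lipschitz penalties, does not extend to nonlinear residuals. We also find the optimal exponent for KKT points with activity tolerance $\delta=\varepsilon^a$, for every $a>0$. An evaluation bound polynomial in $1/\varepsilon$ and $\log(1/\delta)$ exists if and only if $p>1/(q+1)$. The upper bounds for $q\ge2$, or for $\delta<\varepsilon^{1/p}$, use global solutions of model subproblems.

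**Key words.** Non-Lipschitz optimization, composite optimization, smoothing approximation, sequential quadratic programming, evaluation complexity, lower bounds.

**AMS subject classifications.** 90C30, 90C26, 90C60, 65K05

## 1. Introduction

Complexity bounds for non-Lipschitz penalties have repeatedly turned out to be of the same order as those for smooth problems. We ask whether this remains true when the penalty acts on nonlinear functions of the variables, as in

$$\min_{x\in\mathbb R^n}\quad f(x):=H(x)+\sum_{i=1}^m\varphi(|c_i(x)|^p),\qquad 0<p<1. \tag{1.1}$$

Fix integers $q,m\ge1$ and positive constants $\alpha,\beta,L,\Delta$. The following assumptions hold throughout.

**(A$_\varphi$)** $\varphi:\mathbb R_+\to\mathbb R_+$ is concave, nondecreasing and differentiable, $\varphi(0)=0$, $0<\varphi'(0)\le\alpha$, and $\varphi'$ is $\alpha$-Lipschitz.

**(A$_q$)** $H\ge0$, and $D^jH$ is $\beta$-Lipschitz for $1\le j\le q$. Each $D^jc_i$ is $L_i$-Lipschitz for $0\le j\le q$, where $\sum_iL_i\le L$. A starting point $x^0$ with $f(x^0)\le\Delta$ is given.

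The soft thresholding, logistic, fraction, hard thresholding, SCAD and MCP penalties listed in [1, Appendix A] all satisfy (A$_\varphi$). An *evaluation* at $x$ returns the values of $H$ and the $c_i$ and their derivatives up to order $q$. The function $\varphi$ is known, and computation between evaluations is not counted.

For smooth functions, the optimal number of evaluations needed to reduce the gradient norm to $\varepsilon$ is $\Theta(\varepsilon^{-1-1/q})$. The upper bound is due to Birgin, Gardenghi, Martínez, Santos and Toint [4], and the lower bound to Carmon, Duchi, Hinder and Sidford [7]. Cartis, Gould and Toint [8] show that the order $O(\varepsilon^{-2})$ persists for $H+h\circ c$ when $h$ is convex and Lipschitz.

Bian and Chen [1] prove the same order for scaled stationary points of (1.1) with $c(x)=x$, using a smoothing sequential quadratic programming (SSQP) algorithm. They treat linear residuals in [2]. For separable penalties, Bian, Chen and Ye [3] obtain $O(\varepsilon^{-3/2})$ with second derivatives, and Chen, Toint and Wang [11] obtain $O(\varepsilon^{-1-1/q})$ with models of odd degree $q$. In these results the singularity does not change the exponent.

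A second group of results concerns KKT points at which residuals below a tolerance $\delta$ count as zero. For $\delta=\varepsilon$, Liu, Ma, Dai and Zhang [14] prove an $O(\varepsilon^{p-4})$ iteration bound for affine residuals over a polyhedron. The recent method of Wang and Chen [15] on manifolds uses the smoothing parameter $k^{-1/(4-p)}$ at step $k$, which reaches $\varepsilon$ after $\varepsilon^{p-4}$ steps. The Lipschitz counterpart is the $O(\varepsilon^{-3})$ bound of Böhm and Wright [5]. Applied to (1.1), gradient descent on a smoothed objective takes $O(\varepsilon^{-2}\delta^{p-2})$ evaluations. We know of no earlier lower bound whose exponent depends on $p$.

The purpose of this paper is to find the optimal exponents for (1.1) under (A$_\varphi$) and (A$_q$). The two notions of stationarity are made precise in Definition 2.1. For $\varepsilon$ scaled stationary points, the evaluation complexity is

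$$\Theta\big(\varepsilon^{-1-\frac1{pq}}\big). \tag{1.2}$$

For example, with first derivatives and $p=\frac12$ it is $\Theta(\varepsilon^{-3})$. For $(\varepsilon,\varepsilon^a)$ KKT points, the evaluation complexity is

$$\begin{cases}\Theta\big(\varepsilon^{-1-\frac{1+a(1-p)}q}\big)&\text{if } a\big(p-\frac1{q+1}\big)<1,\\[1mm] \varepsilon^{-1-\frac1{p(q+1)-1}+o(1)}&\text{otherwise.}\end{cases} \tag{1.3}$$

Taking $q=a=1$ gives $\Theta(\varepsilon^{p-3})$ evaluations in place of $O(\varepsilon^{p-4})$. Formula (1.3) also exhibits a threshold. As $a\to\infty$, the exponent stays bounded exactly when $p>1/(q+1)$, so the $l_{1/2}$ penalty is the borderline for first order methods.

Problem (1.1) covers robust nonlinear regression, lower order penalty methods for nonlinear constraints, and sparsity of nonlinear features. Our lower bounds already hold for one residual and a convex coercive $H$. The hard instances have dimension polynomial in $1/\varepsilon$ and satisfy no uniform constraint qualification.

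The lower bound is the main difficulty. The term $|c|^p$ can have curvature of order $\delta^{p-1}$ where $|c|\approx\delta$, but there it holds only about $\delta^p$ of the objective value. To slow an algorithm down over a decrease of order one, this small amount must be used and restored about $\delta^{-p}$ times, without creating a stationary point. We achieve this with a hierarchy of chains that has smooth uniform approximations at every scale.

Several ingredients are borrowed. The smoothing function is that of [1], and the quadratic majorant is that of iteratively reweighted least squares [12]. Section 4 uses Ekeland's perturbation [13] in a way related to gradient flow trapping [6], and its exponent $\nu/(\nu-1)$ is familiar from Hölder smooth optimization [9]. The form of the chain links comes from [7], and the random rotation from [16, 7]. The value $p=\frac12$ also appears in the multiplier theory of lower order penalties [17].

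Section 2 defines stationarity and collects the smoothing estimates. Section 3 gives first order algorithms that need only linear algebra. Section 4 proves the upper bounds for all $q$ and $\delta$. Section 5 proves the lower bounds and deduces (1.2) and (1.3).

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of derivatives. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $p,q,m,\varphi,\alpha,\beta,L,\Delta$ and $a$, but not on $n$, $\varepsilon$ or $\delta$. We always take $\varepsilon,\delta\in(0,1]$.

## 2. Stationary Points and Smoothing Approximations

Let $g(t)=p\,\varphi'(|t|^p)|t|^p$. For $t\ne0$, the derivative of $\varphi(|t|^p)$ is $g(t)/t$.

**Definition 2.1.** Consider the condition

$$\Big\|\nabla H(x)+\sum_{i=1}^m\lambda_i\nabla c_i(x)\Big\|\le\varepsilon. \tag{2.1}$$

(i) A point $x$ is an *$\varepsilon$ scaled stationary point* if (2.1) holds for some $\lambda$ with $|\lambda_ic_i(x)-g(c_i(x))|\le\varepsilon$ for all $i$.

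(ii) A point $x$ is an *$(\varepsilon,\delta)$ KKT point* if (2.1) holds for some $\lambda$ with $\lambda_ic_i(x)=g(c_i(x))$ when $|c_i(x)|>\delta$, and $|\lambda_i|\le\alpha\delta^{p-1}$ otherwise.

For $c(x)=x$, the scaled residual of [1] has components $G_i(x)=x_i\nabla_iH(x)+g(x_i)$. If $\|G(x)\|_\infty\le\varepsilon$, then (i) holds with $\lambda=-\nabla H(x)$. Conversely, (i) gives $\|G(x)\|_\infty\le(1+\|x\|_\infty)\varepsilon$. The two notions therefore agree up to a constant on bounded sets. Condition (ii) with $\delta=\varepsilon$ is the analogue for (1.1) of the condition in [14].

For $\mu\in(0,1]$, define

$$\theta(t)=\begin{cases}|t|&\text{if }|t|>\mu,\\ \dfrac{t^2}{2\mu}+\dfrac\mu2&\text{if }|t|\le\mu,\end{cases}\qquad \psi(t)=\varphi(\theta^p(t))-\varphi((\mu/2)^p),$$

$$\kappa(t)=\frac{p\,\varphi'(\theta^p(t))\,\theta^{p-1}(t)}{\max\{|t|,\mu\}}.$$

Then $\psi'(t)=\kappa(t)t$.

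**Lemma 2.2.** *For all $s,t\in\mathbb R$, the following statements hold.*

(i) $\max\{0,\varphi(|t|^p)-\alpha\mu^p\}\le\psi(t)\le\varphi(|t|^p)$.

(ii) $|\psi(s)-\psi(t)|\le\alpha\min\{\mu^{p-1}|s-t|,\ |s-t|^p\}$, *and $\psi'$ is $10\alpha\mu^{p-2}$-Lipschitz.*

(iii) $t\psi'(t)=g(t)$ *if $|t|>\mu$, and $|t\psi'(t)-g(t)|\le\alpha\mu^p$ otherwise.*

(iv) $\psi(s)\le\psi(t)+\frac12\kappa(t)(s^2-t^2)$ *and* $\kappa(t)t^2\le\psi(t)+\alpha\mu^p$.

*Proof.* We have $\max\{|t|,\mu/2\}\le\theta(t)\le|t|+\mu/2$. The map $u\mapsto\varphi(u^p)$ is concave and vanishes at zero, so it is subadditive. This gives (i).

Next, $|\psi'(t)|\le\alpha|t|^p/\max\{|t|,\mu\}\le\alpha\mu^{p-1}$. Since $\theta$ is 1-Lipschitz, we also have $|\theta^p(s)-\theta^p(t)|\le|s-t|^p$. Almost everywhere,

$$|\psi''|\le\alpha\big(\theta^{2p-2}+\theta^{p-2}+\theta^{p-1}/\mu\big)\le10\alpha\mu^{p-2}.$$

This proves (ii). For $|t|\le\mu$, both $t\psi'(t)$ and $g(t)$ lie in $[0,\alpha\mu^p]$, and (iii) follows.

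Finally, $\theta$ is a concave function of $t^2$. Hence so is $\psi$, and its derivative with respect to $t^2$ is $\kappa/2$. This gives the first inequality in (iv). The second follows from $\kappa(t)t^2\le\varphi'(\theta^p)\theta^p\le\varphi(\theta^p)$. □

The smoothed objective is

$$F(x)=H(x)+\sum_{i=1}^m\psi(c_i(x)),\qquad\text{so that } 0\le F\le f.$$

Its gradient is Lipschitz with constant

$$\ell=\beta+\alpha L\mu^{p-1}+10\alpha L^2\mu^{p-2}. \tag{2.2}$$

Taking $\lambda_i=\psi'(c_i(x))$ in Definition 2.1 gives the following lemma.

**Lemma 2.3.** *If $\|\nabla F(x)\|\le\varepsilon$, then $x$ is an $(\varepsilon,\mu)$ KKT point. If also $\alpha\mu^p\le\varepsilon$, then $x$ is an $\varepsilon$ scaled stationary point.*

## 3. Smoothing SQP Algorithm

In this section only first derivatives are used. The largest term in (2.2) comes from the known function $\psi$, so it can be kept inside the subproblem. The remaining terms are

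$$\rho=\beta+\alpha L\mu^{p-1}.$$

By Taylor's formula and Lemma 2.2(ii),

$$F(x+s)\le H(x)+\nabla H(x)^Ts+\sum_i\psi\big(c_i(x)+\nabla c_i(x)^Ts\big)+\frac\rho2\|s\|^2. \tag{3.1}$$

### 3.1. Proposed Algorithm

> **Composite SSQP Algorithm**
>
> Set $\mu=\min\{1,(\varepsilon/(2\alpha))^{1/p}\}$ and $\Gamma=\max\{\rho,4(\Delta+1)\}$. For $k\ge0$, compute
> $$Q_k=\rho I+\sum_i\kappa(c_i(x^k))\nabla c_i(x^k)\nabla c_i(x^k)^T,\qquad s^k=-Q_k^{-1}\nabla F(x^k).$$
> If $(s^k)^TQ_ks^k\le\varepsilon^2/\Gamma$, return $x^k$. Otherwise set $x^{k+1}=x^k+s^k$.

When $c(x)=x$, the matrix $Q_k$ is diagonal, as in [1].

### 3.2. Theoretical Results

**Theorem 3.1.** *The algorithm stops at some $k\le2\Delta\Gamma\varepsilon^{-2}=O(\varepsilon^{-1-1/p})$. It returns an $\varepsilon$ scaled stationary point with $f(x^k)\le f(x^0)+m\varepsilon/2$.*

*Proof.* By (3.1) and Lemma 2.2(iv),

$$F(x^k+s^k)\le F(x^k)+\nabla F(x^k)^Ts^k+\tfrac12(s^k)^TQ_ks^k=F(x^k)-\tfrac12(s^k)^TQ_ks^k.$$

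Since $F\ge0$ and $F(x^0)\le\Delta$, the bound on $k$ follows. The bound on $f(x^k)$ follows from Lemma 2.2(i).

At the final iterate, omit the index $k$ and write $\kappa_i=\kappa(c_i)$. Put $\lambda_i=\kappa_i(c_i+\nabla c_i^Ts)$. Then

$$\nabla H+\sum_i\lambda_i\nabla c_i=-\rho s,\qquad \rho^2\|s\|^2\le\rho\, s^TQs\le\varepsilon^2.$$

Moreover, $\kappa_ic_i^2\le F+\alpha\mu^p\le\Delta+1$. Therefore

$$|\lambda_ic_i-c_i\psi'(c_i)|=(\kappa_ic_i^2)^{1/2}\big(\kappa_i(\nabla c_i^Ts)^2\big)^{1/2}\le\frac{(\Delta+1)^{1/2}\varepsilon}{\Gamma^{1/2}}\le\frac\varepsilon2.$$

Lemma 2.2(iii) completes the proof. □

For affine residuals, (3.1) holds with $\rho=\beta$, and the same proof recovers the order $O(\varepsilon^{-2})$ of [1, 2].

KKT points require exact multipliers for all residuals above $\delta$. We obtain them by taking several inner steps with the same Jacobian.

**Proposition 3.2.** *If $\delta\ge\varepsilon^{1/p}$, an $(\varepsilon,\delta)$ KKT point can be found with $O(\varepsilon^{-2}\delta^{p-1})$ evaluations and $O(\varepsilon^{-2}\delta^{p-2})$ gradient steps on explicit models.*

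*Proof.* Let $\mu=\delta$. At the current point $x$, let $V(s)$ be the right side of (3.1) plus $\frac\rho2\|s\|^2$. Its gradient is Lipschitz with constant $\ell'=2\rho+10\alpha L^2\delta^{p-2}$. Run gradient descent on $V$ from $s=0$, with step size $1/\ell'$, until $\|\nabla V(s)\|\le\varepsilon/2$. Move to $x+s$, and stop if $\|\nabla F(x+s)\|\le\varepsilon$.

We have

$$F(x+s)+\tfrac\rho2\|s\|^2\le V(s)\le V(0)=F(x).$$

Each gradient step lowers $V$ by at least $\varepsilon^2/(8\ell')$. Hence there are at most $8\ell'\Delta\varepsilon^{-2}$ such steps in total.

Comparing $\nabla F(x+s)$ with $\nabla V(s)$ term by term gives

$$\|\nabla F(x+s)\|\le\varepsilon/2+3\rho\|s\|+5\alpha L^2\delta^{p-2}\|s\|^2.$$

If the method does not stop, one of the last two terms exceeds $\varepsilon/4$. Since $\rho=\Theta(\delta^{p-1})$, the decrease $\frac\rho2\|s\|^2$ is then at least a constant times

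$$\min\{\varepsilon^2\delta^{1-p},\ \varepsilon\delta\}=\varepsilon^2\delta^{1-p}.$$

This bounds the number of evaluations, and Lemma 2.3 applies to the final point. □

## 4. Higher Order Models and Small Tolerances

Let $\mu=\delta$. Let $F_x$ be the function obtained from $F$ by replacing $H$ and each $c_i$ with its Taylor polynomial of degree $q$ at $x$. One evaluation determines $F_x$.

**Lemma 4.1.** *For $\|z-x\|\le1$, we have*

$$|F(z)-F_x(z)|\le M\|z-x\|^\nu \tag{4.1}$$

*with either of the pairs*

$$(\nu,M)=(q+1,\ \beta+\alpha L\delta^{p-1}),\qquad(\nu,M)=\big(p(q+1),\ \beta+\alpha m^{1-p}L^p\big).$$

*Proof.* The Taylor errors of $H$ and $c_i$ are at most $\beta\|z-x\|^{q+1}$ and $L_i\|z-x\|^{q+1}$. Apply the two bounds in Lemma 2.2(ii), and use $\sum_iL_i^p\le m^{1-p}L^p$. □

The second pair does not involve $\delta$. However, (4.1) controls only function values, and a stationary point of $F_x$ may have a large gradient for $F$. The second phase below removes this error at a superlinear rate.

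### 4.1. Proposed Algorithm

Choose a pair from Lemma 4.1 with $\nu>1$. For $j\ge0$, set

$$\eta_j=\frac{2^{-j}\varepsilon}{16},\qquad e_j=\frac\varepsilon2-4\eta_j,$$

$$\varrho_0=\min\Big\{1,\Big(\frac{\varepsilon}{1024\cdot4^{1/(\nu-1)}M}\Big)^{\frac1{\nu-1}}\Big\},\qquad\varrho_{j+1}=\frac{2M\varrho_j^\nu}{\eta_j}.$$

Note that $e_0=\varepsilon/4$ and $e_{j+1}=e_j+2\eta_j$.

> **Two-Phase Algorithm**
>
> *Phase 1.* Start at $x=x^0$. Let $z$ minimize $F_x$ over $\|z-x\|\le\varrho_0$. If $F_x(z)<F(x)-\varepsilon\varrho_0/8$, replace $x$ by $z$ and repeat. Otherwise set $y^0=x$.
>
> *Phase 2.* For $j\ge0$, return $y^j$ if $\|\nabla F(y^j)\|\le\varepsilon$. Otherwise choose
> $$y^{j+1}\in\arg\min\big\{F_{y^j}(z)+(e_j+\eta_j)\|z-y^j\|:\ \|z-y^j\|\le\varrho_j\big\}.$$

The subproblems are solved globally. This takes no evaluations, but we make no claim about its arithmetic cost. Related subproblems are NP-hard when the number of residuals grows [10].

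### 4.2. Theoretical Results

**Lemma 4.2.** *For all $j\ge0$, we have $\varepsilon\varrho_{j+1}\le\eta_j\varrho_j$ and $\varrho_{j+1}\le2^{-\nu^j}$. Each iterate of Phase 2 satisfies*

$$F(z)\ge F(y^j)-e_j\varrho_j\qquad\text{whenever }\|z-y^j\|\le\varrho_j. \tag{4.2}$$

*Proof.* Let $v_j=2M\varepsilon\varrho_j^{\nu-1}/\eta_j^2$. Then $\varepsilon\varrho_{j+1}=v_j\eta_j\varrho_j$, so $\varrho_{j+1}\le v_j\varrho_j$ and $v_{j+1}\le4v_j^\nu$. The choice of $\varrho_0$ gives $4^{1/(\nu-1)}v_0\le\frac12$. By induction, $4^{1/(\nu-1)}v_j\le2^{-\nu^j}$. This proves both bounds on the radii.

For $j=0$, (4.2) follows from the exit test of Phase 1, because $M\varrho_0^\nu\le\varepsilon\varrho_0/16$. Assume (4.2) for some $j$, and put

$$e=e_j+\eta_j,\qquad E=M\varrho_j^\nu=\tfrac12\eta_j\varrho_{j+1},\qquad d=\|y^{j+1}-y^j\|.$$

Comparing $y^{j+1}$ with $y^j$ in the subproblem gives $F(y^{j+1})-E+ed\le F(y^j)$. By (4.2), $ed\le e_j\varrho_j+E$. Consequently,

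$$e(d+\varrho_{j+1})\le e_j\varrho_j+\varepsilon\varrho_{j+1}\le e\varrho_j.$$

Thus every $z$ with $\|z-y^{j+1}\|\le\varrho_{j+1}$ is feasible for the subproblem. Comparing $y^{j+1}$ with such a $z$ yields

$$F(z)\ge F(y^{j+1})-e\varrho_{j+1}-2E=F(y^{j+1})-e_{j+1}\varrho_{j+1}.\qquad\square$$

**Theorem 4.3.** *With the first pair in Lemma 4.1, the two-phase algorithm finds an $(\varepsilon,\delta)$ KKT point in*

$$O\Big(\varepsilon^{-1-\frac1q}\,\delta^{-\frac{1-p}q}+\log\log\frac{16}{\varepsilon\delta}\Big) \tag{4.3}$$

*evaluations. If $p>1/(q+1)$, then with the second pair it does so in*

$$O\Big(\varepsilon^{-1-\frac1{p(q+1)-1}}+\log\log\frac{16}{\varepsilon\delta}\Big) \tag{4.4}$$

*evaluations. With the first pair and $\delta=\min\{1,(\varepsilon/\alpha)^{1/p}\}$, it finds an $\varepsilon$ scaled stationary point in $O(\varepsilon^{-1-1/(pq)})$ evaluations.*

*Proof.* Each move in Phase 1 lowers $F$ by at least $\varepsilon\varrho_0/16$. The number of evaluations in this phase is therefore at most

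$$1+\frac{16\Delta}{\varepsilon\varrho_0}=O\big(M^{1/(\nu-1)}\varepsilon^{-\nu/(\nu-1)}\big).$$

In Phase 2, apply (4.2) to a step of length $\varrho_j$ along $-\nabla F(y^j)$. With $\ell$ from (2.2), this gives

$$\|\nabla F(y^j)\|\le e_j+\tfrac12\ell\varrho_j.$$

The algorithm has thus stopped by the time $\varrho_j\le\varepsilon/\ell$. Since $\ell=O(\delta^{-2})$, Lemma 4.2 shows that this takes $O(\log\log(16/(\varepsilon\delta)))$ steps. Substituting the two pairs and using Lemma 2.3 proves all three statements. □

## 5. Lower Bounds

Fix $a>0$ such that

$$a\Big(p-\frac1{q+1}\Big)<1. \tag{5.1}$$

In this section $\varepsilon$ is sufficiently small, and $C$ denotes positive constants independent of $\varepsilon$ and of the scale $h$ introduced below.

Set $\alpha_0=\varphi'(0)/2$ and $A=\max\{2,\ 12\cdot4^{1/p}/(\alpha_0p)\}$. Choose a constant $W\in(0,\frac18]$ with

$$\varphi'(24AW)\ge\alpha_0,\qquad4W+24\alpha AW\le\Delta. \tag{5.2}$$

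Define

$$w=\varepsilon^{ap},\qquad\gamma=\frac1{p(q+1)},\qquad\sigma=\min\{1,w^{1-\gamma}\}.$$

By (5.1), $\varepsilon/\sigma=\varepsilon^\omega$ for a constant $\omega>0$. Since $h^{1-\gamma}$ is monotone in $h$,

$$\sigma\le h^{1-\gamma}\qquad\text{for all }h\in[w,1]. \tag{5.3}$$

The parameters of the finest level are

$$\rho_0=w^\gamma,\qquad r=\rho_0\Big(\frac{\varepsilon\rho_0}w\Big)^{1/q}=\varepsilon^{\frac{1+a(1-p)}q},\qquad N=\Big\lfloor\frac w{2\varepsilon r}\Big\rfloor.$$

Since $\varepsilon\rho_0/w\le\varepsilon^\omega$, we have $r\le\rho_0$, $4\varepsilon\rho_0\le w$ and $N\ge1$.

For the higher levels, fix an integer $K>4ap/\omega$ and put

$$b=\Big\lfloor\tfrac17(W/w)^{1/K}\Big\rfloor,\qquad W_k=(7b)^kw\ \ (0\le k\le K),\qquad\rho_k=\frac{20b^2W_k}\sigma\ \ (1\le k\le K).$$

Then $W_K\le W$ and $\rho_0\le\rho_1\le\dots\le\rho_K$. The choice of $K$ gives $b^4=o(\sigma/\varepsilon)$, so

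$$\frac{W_{k-1}}{b\rho_k}=\frac\sigma{140b^4}\ge2\varepsilon,\qquad1\le k\le K. \tag{5.4}$$

### 5.1. A Hierarchy of Chains

Let $\Phi(t)=1/(1+e^{-t})$. Let $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[1,\infty)$, and

$$\Psi(t)=\Phi\Big(\frac1{1-t}-\frac1{t-1/2}\Big)\qquad\text{for }\tfrac12<t<1.$$

Then $\Psi$ is $C^\infty$ and $\Psi'\ge8\Psi(1-\Psi)\ge\min\{\Psi,1-\Psi\}$. Define

$$S(t)=\Psi(t)+\Psi(-t),\qquad\chi(t)=\Psi(t)-\Psi(-t),$$

$$\Lambda(s,t)=\Psi(s)\Phi(t)-\Psi(-s)\Phi(-t).$$

These functions are bounded by one in absolute value and have bounded derivatives of every order. They satisfy

$$\chi'=|S'|\ge\min\{S,1-S\},\qquad\partial_s\Lambda\ge0,\qquad\partial_t\Lambda(s,t)=S(s)\Phi'(t). \tag{5.5}$$

Moreover, $\Phi'\ge\frac16$ on $[-1,1]$, and $S(s)=\chi(s)=\Lambda(s,t)=0$ when $|s|\le\frac12$.

Write $\bar u$ for the last coordinate of a vector $u$. For $u\in\mathbb R^N$, with the convention $u_0=r$, let

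$$B_0(u)=\varepsilon r\sum_{i=1}^N\Lambda\Big(\frac{u_{i-1}}r,\frac{u_i}r\Big)+\varepsilon\int_0^{u_N}\Big[S\Big(\frac tr\Big)-S\Big(\frac t{2\rho_0}\Big)\Big]dt.$$

The integrand lies in $[0,1]$. It equals one for $r\le|t|\le\rho_0$, and vanishes for $|t|\le r/2$ and for $|t|\ge2\rho_0$. Hence $|B_0|\le w/2+2\varepsilon\rho_0\le W_0$.

For $1\le k\le K$, the argument of $B_k$ is $u=(u^1,t_1,\dots,u^b,t_b)$, in this order. Each $u^j$ is an argument of $B_{k-1}$, and each $t_j$ is a scalar. Set

$$S_j=S(t_j/\rho_k),\qquad\pi_j=S_1\cdots S_{j-1}(1-S_j),$$

$$G_j=B_{k-1}(u^j)+W_{k-1}\Lambda\Big(\frac{\bar u^j}{\rho_{k-1}},\frac{t_j}{\rho_k}\Big),$$

$$B_k(u)=5W_{k-1}\sum_{j=1}^b\chi(t_j/\rho_k)+\sum_{j=1}^b\pi_jG_j. \tag{5.6}$$

The weights $\pi_j$ are nonnegative and have sum at most one. By induction, $|G_j|\le2W_{k-1}$ and $|B_k|\le(5b+2)W_{k-1}\le W_k$.

The idea of (5.6) is that completing the chain $u^j$ exposes $t_j$. Moving $t_j$ then records the progress in the first sum and switches $u^j$ off. As a result, all the finer chains together affect $B_k$ by at most $2W_{k-1}$.

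Let $P=B_K$, and let $T$ be the number of its variables. Then

$$T\ge b^KN\ge\frac1{C\varepsilon r}=\frac1C\,\varepsilon^{-1-\frac{1+a(1-p)}q}. \tag{5.7}$$

**Lemma 5.1.** *If $0\le k\le K$ and $S(\bar u/\rho_k)<\frac12$, there is a coordinate $i$ such that*

$$|u_i|\le\rho_k\qquad\text{and}\qquad\partial_iB_k(u)\ge2^{-k}\varepsilon/6.$$

*Proof.* Let $k=0$, so that $|u_N|<\rho_0$. Every term of $B_0$ is nondecreasing in every coordinate. If some $|u_i|<r$, the first such $i$ has $\partial_iB_0\ge\varepsilon/6$ by (5.5). Otherwise $r\le|u_N|<\rho_0$, and the integral term gives $\partial_NB_0\ge\varepsilon$.

Let $k\ge1$. With the values $G_1,\dots,G_b$ and the other $S_l$ held fixed, $\sum_l\pi_lG_l$ is an affine function of $S_j\in[0,1]$ with values in $[-2W_{k-1},2W_{k-1}]$. Its slope is therefore at most $4W_{k-1}$ in absolute value. By (5.5),

$$\frac{\partial B_k}{\partial t_j}\ge\frac{W_{k-1}}{\rho_k}\Big[\chi'(t_j/\rho_k)+\pi_j\,S(\bar u^j/\rho_{k-1})\,\Phi'(t_j/\rho_k)\Big]. \tag{5.8}$$

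Suppose that $\min\{S_j,1-S_j\}\ge1/(2b)$ for some $j$. Then $|t_j|<\rho_k$, and the right side of (5.8) is at least $\varepsilon$ by (5.4) and (5.5).

Otherwise, let $j$ be the first index with $S_j<\frac12$. It exists because $S_b<\frac12$. We have $|t_j|<\rho_k$ and

$$\pi_j\ge\Big(1-\frac1{2b}\Big)^b\ge\frac12.$$

If $S(\bar u^j/\rho_{k-1})\ge\frac12$, the right side of (5.8) is at least $W_{k-1}/(24\rho_k)\ge\varepsilon/12$. If not, the induction hypothesis supplies a coordinate $i$ of $u^j$. Since $\partial_s\Lambda\ge0$,

$$\partial_iB_k=\pi_j\,\partial_iG_j\ge\tfrac12\,\partial_iB_{k-1}(u^j)\ge2^{-k}\varepsilon/6.\qquad\square$$

The next lemma provides the approximations of $P$ at every scale.

**Lemma 5.2.** *For each $h\in[w,1]$ there is a $C^\infty$ function $P_h:\mathbb R^T\to[-W,W]$ with the following properties.*

(i) $|P_h-P|\le h/10$, *and $P_h=P$ if $h<20w$.*

(ii) $\|D^jP_h\|\le Ch^{1-j\gamma}$ *for $1\le j\le q+1$.*

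(iii) *If $1\le j\le T$ and $|u_i|<r/2$ for all $i\ge j$, then $P_h(u)=P_h(u_1,\dots,u_j,0,\dots,0)$.*

*Proof.* Put $P_h=P$ for $h<20w$, and $P_h=0$ for $h\ge20W_K$. If $20W_{l-1}\le h<20W_l$ with $1\le l\le K$, delete the sum $\sum_j\pi_jG_j$ from the definition of $B_l$. Then apply (5.6) unchanged for $k>l$, and call the result $P_h$. The bounds $|B_k|\le W_k$ and $|G_j|\le2W_{k-1}$ remain valid.

(i) The deletion changes $B_l$ by at most $2W_{l-1}\le h/10$. This error does not grow at higher levels, because $\sum_j\pi_j\le1$. For $h\ge20W_K$, use $|P|\le W_K$.

(ii) Call a function *regular* if its derivatives satisfy the bounds in (ii). Let $k\ge1$ and $h<20W_k$. By (5.3),

$$\frac{b^2}{\rho_k}=\frac\sigma{20W_k}\le h^{-\gamma},\qquad W_k\Big(\frac{b^2}{\rho_k}\Big)^j\le\sigma h^{-(j-1)\gamma}\le h^{1-j\gamma}\quad(j\ge1). \tag{5.9}$$

Thus the first sum in (5.6) is regular. If $k<K$, so is the link $W_k\Lambda(\cdot/\rho_k,\cdot/\rho_{k+1})$ used at the next level.

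Each $\pi_i$ is a product of at most $b$ factors with values in $[0,1]$. Hence, for $j\ge1$,

$$\sum_i\|D^j\pi_i\|\le Cb\,(b/\rho_k)^j\le C(b^2/\rho_k)^j.$$

Suppose the $G_i$ are regular, and expand $D^j\sum_i\pi_iG_i$ by the Leibniz rule. The terms in which $\pi_i$ is not differentiated contribute at most $Ch^{1-j\gamma}$, since $\sum_i\pi_i\le1$. The terms in which $G_i$ is not differentiated obey the same bound by the second part of (5.9). The mixed terms obey it by the first part. Therefore $B_k$ is regular.

Since $K$ is fixed, induction from level $l$ proves (ii) for $20w\le h<20W_K$. The case $h\ge20W_K$ is trivial.

For $w\le h<20w$, it remains to check that $B_0$ and $W_0\Lambda(\cdot/\rho_0,\cdot/\rho_1)$ are regular. For the link, this follows from $W_0=w$ and $\rho_1\ge\rho_0=w^\gamma$. Along a unit vector $v$, with $v_0=0$, the derivative of $B_0$ of order $q+1$ is bounded in absolute value by

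$$C\varepsilon r^{-q}\Big(1+\sum_{i=1}^N(|v_{i-1}|+|v_i|)^{q+1}\Big)\le C\varepsilon r^{-q}=Cw\rho_0^{-(q+1)}.$$

The Landau–Kolmogorov inequality states that a bounded function $\phi\in C^{q+1}(\mathbb R)$ satisfies

$$\|\phi^{(j)}\|_\infty\le C_q\|\phi\|_\infty^{1-j/(q+1)}\|\phi^{(q+1)}\|_\infty^{j/(q+1)},\qquad1\le j\le q.$$

Apply it on each line, using $|B_0|\le w$, and polarize. This gives $\|D^jB_0\|\le Cw\rho_0^{-j}\le Ch^{1-j\gamma}$.

(iii) We use induction on the level. In $B_0$, the integral and all links with index greater than $j$ vanish.

In (5.6), suppose that coordinate $j$ belongs to the group $(u^i,t_i)$. Then $S$ and $\chi$ vanish at $t_i/\rho_k,\dots,t_b/\rho_k$. Hence $\pi_{i'}=0$ for $i'>i$, and only $G_i$ can depend on coordinates after the $j$th. If coordinate $j$ is $t_i$, then $G_i$ contains no later coordinate. Otherwise the link in $G_i$ vanishes, and the induction hypothesis applies to $B_{k-1}(u^i)$. The same argument covers the truncated functions. □

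### 5.2. An Instance with One Residual

Let $U\in\mathbb R^{d\times T}$ have orthonormal columns $a_1,\dots,a_T$. For $R\ge1/\sigma$ and $y\in\mathbb R^d$, set

$$\hat P_h(y)=\Big[1-\Psi\Big(\frac{\|y\|^2}{2R^2}\Big)\Big]P_h(U^Ty),\qquad\hat P=\hat P_w.$$

The factor in brackets equals one for $\|y\|\le R$ and zero for $\|y\|\ge2R$. Its $j$th derivative is bounded by $CR^{-j}$. Since $R^{-1}\le\min\{1,h^{1-\gamma}\}$, parts (i) and (ii) of Lemma 5.2 also hold for $\hat P_h$, with constants independent of $R$, $d$ and $U$.

Put

$$\varepsilon_0=2^{-K}\varepsilon/6,\qquad\tau=\min\{1,\varepsilon_0/(4\rho_K)\}.$$

Because $\|\nabla\hat P\|\le Cw^{1-\gamma}$, we can fix $R$, polynomially bounded in $1/\varepsilon$ and independent of $d$ and $U$, so that

$$\tau R\ge1+2\sup_y\|\nabla\hat P(y)\|. \tag{5.10}$$

Let $\Xi$ be the convex function with $\Xi'(t)=2\Psi(t/4)-1$ and minimum value zero. Thus $\Xi'=-1$ on $(-\infty,2]$, $\Xi'=1$ on $[4,\infty)$, and $\Xi(0)\le4$. Fix a nondecreasing $C^\infty$ function $\Omega$ with

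$$\Omega=0\text{ on }(-\infty,\tfrac12],\qquad\Omega=1\text{ on }[3,\infty),\qquad\Omega'\ge\tfrac14\text{ on }[0.9,2.1].$$

Let $\mathcal S=\{w,2w,4w,\dots\}\cap[w,8W]$. For $x=(y,z)\in\mathbb R^d\times\mathbb R$, define

$$H(x)=\frac\tau2\|y\|^2+W\,\Xi\Big(\frac{\sigma z}W\Big), \tag{5.11}$$

$$c(x)=(Aw)^{1/p}+\sum_{h\in\mathcal S}(Ah)^{1/p}\,\Omega\Big(\frac{\sigma z-\hat P_h(y)}h\Big). \tag{5.12}$$

The function $H$ initially rewards an increase of $z$, while the penalty keeps $\sigma z$ from running ahead of $\hat P(y)$. We denote the gap by $\xi=\sigma z-\hat P(y)$.

**Lemma 5.3.** *The function $H$ is nonnegative, convex and coercive. Moreover,*

$$Aw\le c^p\le24AW,\qquad H(0)+\varphi(c(0)^p)\le\Delta,$$

$$\|D^jH\|\le C\quad(2\le j\le q+1),\qquad\|D^jc\|\le C\quad(1\le j\le q+1).$$

*Proof.* The claims about $H$ follow from (5.11) and $\tau,\sigma\le1$. Summing a geometric series gives $c\le3(8AW)^{1/p}$. The bound at the origin then follows from (5.2).

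The argument of $\Omega$ in term $h$ differs from $\xi/h$ by at most $0.1$. That term is therefore locally zero when $\xi<0.4h$, and locally constant when $\xi>3.1h$. At any point, at most three terms have a nonzero derivative.

By Lemma 5.2(ii) and (5.3), the $j$th derivative of the argument is bounded by $Ch^{-j\gamma}$. By the chain rule, the $j$th derivative of term $h$ is bounded by

$$Ch^{1/p-j\gamma}=Ch^{(q+1-j)\gamma}\le C.\qquad\square$$

**Lemma 5.4.** *Suppose that $\|y\|\ge R$ or $|a_T^Ty|<r/2$. Then*

$$\|\nabla H(x)+\lambda\nabla c(x)\|\ge\varepsilon_0/4\qquad\text{for every }\lambda\ge\tfrac12\alpha_0p\,c(x)^{p-1}.$$

*Proof.* Write $v=(v_y,v_z)=\nabla H+\lambda\nabla c$. Everywhere, $\partial_zc\ge0$ and $\partial_zH\ge-\sigma$. Recall that $|\hat P|\le W$ and $\sigma\ge\varepsilon$.

*Case 1: $\xi\ge5W$.* Then $\sigma z\ge4W$, so $\partial_zH=\sigma$ and $v_z\ge\sigma$.

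*Case 2: $w\le\xi<5W$.* Choose $h\in\mathcal S$ with $h\le\xi<2h$. The terms of scale at least $8h$ vanish, so $c\le3(4Ah)^{1/p}$. The argument of $\Omega$ in term $h$ lies in $[0.9,2.1]$, so $\partial_zc\ge(Ah)^{1/p}\sigma/(4h)$. Therefore

$$\lambda\,\partial_zc\ge\frac{\alpha_0p}2\cdot\frac{(4Ah)^{1-1/p}}3\cdot\frac{(Ah)^{1/p}\sigma}{4h}=\frac{\alpha_0pA\sigma}{6\cdot4^{1/p}}\ge2\sigma.$$

Again $v_z\ge\sigma$.

*Case 3: $\xi<w$.* Only the terms $h=w$ and $h=2w$ can be nonzero near $x$, and both have $\hat P_h=\hat P$. Thus $c$ is locally a function of $\xi$. Also $\sigma z<2W$, so $\partial_zH=-\sigma$. For some scalar $\vartheta$, we therefore have

$$v_y=\tau y-\vartheta\nabla\hat P(y),\qquad v_z=\sigma(\vartheta-1).$$

If $|\vartheta-1|>\frac12$, then $\|v\|\ge\sigma/2$. Assume that $\frac12\le\vartheta\le\frac32$.

If $\|y\|\ge R$, then $\|v_y\|\ge1$ by (5.10). Otherwise $\hat P=P(U^T\cdot)$ near $y$, and $S(a_T^Ty/\rho_K)=0$. Lemma 5.1 then provides an index $i$ with

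$$a_i^Tv_y\le\tau\rho_K-\varepsilon_0/2\le-\varepsilon_0/4.\qquad\square$$

### 5.3. Optimal Complexity

A randomized algorithm chooses each query, and finally its output, as a measurable function of a random seed and the preceding answers.

**Theorem 5.5.** *Assume (A$_\varphi$) and (5.1). There is a constant $C$ with the following property for all sufficiently small $\varepsilon$. For every randomized algorithm that makes fewer than*

$$C^{-1}\varepsilon^{-1-\frac{1+a(1-p)}q}$$

*evaluations, there is an instance of (1.1) satisfying (A$_q$) on which, with probability at least $\frac34$, the output is not an $(\varepsilon,\delta)$ KKT point for any $\delta\le\varepsilon^a$. If $a=1/p$, then on the same event the output is not an $\varepsilon$ scaled stationary point.*

*In this instance $H$ is convex and coercive, only $c_1$ is nonzero, and the dimension is polynomially bounded in $1/\varepsilon$.*

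*Proof.* Use (5.11) and (5.12), with $x^0=0$, $c_1=c$ and all other residuals zero. Take $d=T+\lceil64T^2R^2/r^2\rceil$, and choose $U$ uniformly at random. We may assume that the algorithm makes exactly $T-1$ evaluations, and we regard its output as query number $T$.

Consider an auxiliary run in which query $j$ is answered with the columns $a_{j+1},\dots,a_T$ replaced by zero. Its $j$th query $(y^j,z^j)$ depends only on the seed and on $a_1,\dots,a_{j-1}$. Given these, each $a_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. By Markov's inequality,

$$\Pr\big(\|y^j\|\le2R\ \text{ and }\ |a_i^Ty^j|\ge r/2\big)\le\frac{16R^2}{r^2(d-T)}.$$

With probability at least $\frac34$, none of these events occurs for $1\le j\le i\le T$.

In that case every auxiliary answer is the true answer. If $\|y^j\|>2R$, the functions do not depend on $U$ near the query. Otherwise Lemma 5.2(iii) applies on a neighborhood of the query. By induction on $j$, the two runs coincide, so the output satisfies the hypothesis of Lemma 5.4. By averaging, some fixed $U$ has this property with probability at least $\frac34$ over the seed.

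Next we check the multipliers. We have $c\ge(Aw)^{1/p}>\varepsilon^a$ everywhere. For a KKT point with $\delta\le\varepsilon^a$, Definition 2.1 and (5.2) force

$$\lambda_1=g(c)/c\ge\alpha_0p\,c^{p-1}.$$

If $a=1/p$, then $w=\varepsilon$ and $g(c)\ge\alpha_0pA\varepsilon\ge2\varepsilon$. The scaled condition with tolerance at most $\varepsilon$ then forces $\lambda_1\ge g(c)/(2c)$. Lemma 5.4 applies in both cases.

Finally, replace $H(x)$ and $c(x)$ by $H(s_0x)$ and $c(s_0x)$, where $s_0\in(0,1]$ is a small constant. By Lemma 5.3, (A$_q$) then holds with the prescribed $\beta$ and $L$. This known change of variables does not affect the argument above, and the bound in Lemma 5.4 becomes $s_0\varepsilon_0/4$.

The theorem therefore holds for the tolerance $\varepsilon'=s_0\varepsilon_0/8\le\varepsilon$. Since $\varepsilon'$ is a fixed multiple of $\varepsilon$, (5.7) gives the stated number of evaluations. □

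Let $\mathcal N(\varepsilon)$ be the least number of evaluations with which some randomized algorithm finds an $\varepsilon$ scaled stationary point with probability at least $\frac12$, on every instance satisfying (A$_q$) in every dimension. Define $\mathcal N(\varepsilon,\delta)$ in the same way for $(\varepsilon,\delta)$ KKT points.

**Theorem 5.6.** *Fix $0<p<1$, integers $q,m\ge1$, positive $\beta,L,\Delta$, and a penalty satisfying (A$_\varphi$).*

(i) *As $\varepsilon\to0$, $\mathcal N(\varepsilon)=\Theta(\varepsilon^{-1-1/(pq)})$.*

(ii) *For every fixed $a>0$, $\mathcal N(\varepsilon,\varepsilon^a)$ is given by (1.3) as $\varepsilon\to0$.*

(iii) *$\mathcal N(\varepsilon,\delta)$ is bounded by a polynomial in $1/\varepsilon$ and $\log(1/\delta)$ if and only if $p>1/(q+1)$.*

*All the upper bounds are attained by deterministic algorithms.*

*Proof.* The value $a=1/p$ always satisfies (5.1), and it gives $(1+a(1-p))/q=1/(pq)$. Hence (i) follows from Theorems 4.3 and 5.5. These theorems also give (ii) when (5.1) holds.

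If (5.1) fails, then $p>1/(q+1)$ and

$$a\ge a_*:=\frac{q+1}{p(q+1)-1}.$$

The upper bound is (4.4). For the lower bound, apply Theorem 5.5 with any $a'<a_*$, which is allowed because $\varepsilon^a\le\varepsilon^{a'}$. As $a'\uparrow a_*$,

$$\frac{1+a'(1-p)}q\longrightarrow\frac1{p(q+1)-1}.$$

This proves (ii).

If $p>1/(q+1)$, then (4.4) is a bound of the kind required in (iii). If $p\le1/(q+1)$, every $a>0$ satisfies (5.1), and the exponent in (ii) tends to infinity with $a$. Since $\log(1/\varepsilon^a)=a\log(1/\varepsilon)$, no polynomial in $1/\varepsilon$ and $\log(1/\delta)$ can bound $\mathcal N(\varepsilon,\delta)$. □
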